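\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Edge dynamics can make metastability permanent\\ in grid random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a random-access network on the square grid whose interference edges come and go. Nodes deactivate at rate $1$, and unblocked nodes activate at a fixed rate $\nu_U$ or $\nu_V$ according to their side, $U$ or $V$. Each edge disappears at a small rate $\lambda$ and returns at an arbitrary fixed rate $\lambda^+$. An edge that returns between two active nodes silences the one in $U$. Suppose that the activation rates are large enough, depending on the edge rates, and that the imbalance $(\nu_U-\nu_V)/(\nu_U+\nu_V)$ lies between $\lambda^{1-a}$ and $c\sqrt\lambda$, where $a\in(0,\frac12)$ is fixed and $c>0$ depends on $\lambda^+$. We prove that the network then has two stationary laws, one in which $V$ starves and one in which the more aggressive side $U$ starves. On a torus of side $L$, the transition times in both directions are at least exponential in $L$. Hence the two phases coexist on an open set of parameters, which includes arbitrarily slow edge dynamics. If the same random graph is frozen, then for almost all activation rates the stationary law is unique and one of the two transition times stays bounded. The proof shows that the direction in which an interface moves depends on its orientation.
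\end{abstract}

\section{Motivation and background}

This paper starts from the dynamic interference graphs introduced by Sfragara \cite{S}. We ask what edge dynamics do to metastability when the network is large. Section~\ref{s11} recalls the picture for static networks, Section~\ref{s12} describes what is known about moving edges, and Section~\ref{s13} explains what changes on a large grid.

\subsection{Starvation in random-access networks}\label{s11}

Under a carrier-sense protocol, a device transmits only while the devices that interfere with it are silent. The standard model is the hard-core dynamics on the interference graph. If this graph is bipartite, with sides $U$ and $V$, and the activation rates are large, then one side holds the medium for long periods while the other starves. The transition time between these two situations measures how long starvation lasts \cite{BdHNS,dHNT}. The square grid is the basic planar example \cite{DDT,NZB}.

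On the infinite static grid, lasting dependence on the initial state is fragile. There are two equilibrium phases when the two sides have the same large activation rate \cite{BCGRT,D}. There is only one as soon as the rates differ \cite{H}, or as soon as nodes are deleted independently with any positive probability \cite{ACHP}.

\subsection{User mobility}\label{s12}

When users move, the interference graph changes. In \cite{S} this is modeled by independent Poisson clocks that switch the edges on and off. An edge that appears between two active nodes deactivates its endpoint in $U$. On a fixed finite graph, with $V$ much more aggressive than $U$, the typical transition time found there has the order of the static one or of the inverse edge rate, whichever is smaller. For spin systems on subcritical dynamical percolation with slow edges, Stauffer and Vavtar \cite{SV} prove logarithmic mixing at every temperature. Both results suggest that moving edges help a network to forget its initial state.

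\subsection{Grid interference graphs}\label{s13}

We show that on a large grid the opposite can happen. We keep the independent edge clocks and the collision rule of \cite{S}, let the edges be absent only rarely, and make $U$ slightly more aggressive than $V$. Each side then has an advantage: $U$ in activation and $V$ in collisions. One might expect a single balance point, with the stronger side taking over on either side of it. We prove instead that, for large activation rates, there is a whole window of imbalances in which neither side can displace the other. The ratio of the endpoints of this window diverges as outages become rarer.

\section{Model description}

\subsection{The static model}

The nodes are the sites of $\Z^2$, or of the torus $(\Z/L\Z)^2$ with $L$ even, and the edges join nearest neighbors. The side $U$ consists of the sites $(x,y)$ with $x+y$ even, and $V$ of the other sites. We write $X_w(t)=1$ if node $w$ is active at time $t$, and $X_w(t)=0$ otherwise. For $W\in\{U,V\}$, the configuration in which exactly the nodes of $W$ are active is denoted by $\mathbf 1_W$.

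Every node has a Poisson \emph{deactivation clock} of rate $1$, whose ticks make it inactive. It also has an \emph{activation clock}, of rate $\nu_U$ or $\nu_V$ according to its side. A tick of this clock activates the node if it is \emph{free}, that is, inactive and not joined to any active node. We put
\[
\theta=\frac{\nu_U-\nu_V}{\nu_U+\nu_V},\qquad p_U=\frac{1+\theta}2,\qquad p_V=\frac{1-\theta}2,
\]
and call $\theta$ the \emph{imbalance}.

\begin{definition}[\textbf{Transition time}]
For the network on the torus started from $\mathbf 1_W$, let $\mathcal T_W$ be the first time at which more than a quarter of the nodes of $W$ are inactive.
\end{definition}

This is a lower bound for the hitting time of the opposite configuration, which is the quantity used in \cite{S}. On a large torus that hitting time is long for trivial reasons.

\subsection{Adding edge dynamics}

\begin{definition}[\textbf{Dynamic grid}]
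Every edge has a \emph{removal clock} of rate $\lambda$ and a \emph{return clock} of rate $\lambda^+$. The edge is absent if the most recent of their ticks was a removal, and present otherwise. Only present edges block activation. If an edge returns while both endpoints are active, then a \emph{collision} occurs and the endpoint in $U$ deactivates.
\end{definition}

All clocks are independent and run on the whole time axis. The edge process $\mathbf Y(t)$ is therefore stationary, and each edge is absent with probability $q=\lambda/(\lambda+\lambda^+)$. A maximal time interval during which a given edge is absent is an \emph{outage}. Unequal removal and return rates are among the variations proposed in \cite[Section 2.2]{S}.

\subsection{The graph evolution}

The pair $(\mathbf X,\mathbf Y)$ is a finite-range particle system with bounded rates, and hence a Feller process \cite{L}. Write $\mathbf X\le_W\mathbf X'$ if $X_w\le X'_w$ on $W$ and $X_w\ge X'_w$ off $W$. For $S\subset W$, let $\mathbf X[S]$ be the configuration whose active nodes are those of $S$, together with all nodes off $W$ that have no present edge to $S$. It is the $\le_W$-lowest feasible configuration in which $S$ is active.

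\begin{lemma}[\textbf{Monotonicity}]\label{mono}
\begin{itemize}
\item[(i)] Two copies driven by the same clocks preserve the order $\le_W$. This remains true if the upper copy has additional activation ticks on $W$, or the lower copy has additional activation ticks off $W$.
\item[(ii)] It also remains true, on the common nodes, if the lower copy runs on the subgraph formed by all edges at a given set of nodes of $W$.
\item[(iii)] Starting from $\mathbf 1_W$, the law of $\mathbf X(t)$ is stochastically $\le_W$-decreasing in $t$.
\end{itemize}
\end{lemma}

\begin{proof}
A deactivation tick sets $X_w=0$. An activation tick sets $X_w=\prod(1-X_{w'})$, with the product over present edges $ww'$. A return tick of $uv$, with $u\in U$, replaces $X_u$ by $X_u(1-X_v)$. These maps preserve the order, and the additional ticks act in the required direction. In (ii), the nodes of $W$ in the subgraph keep all their edges. The extra edges at its other nodes can only make those nodes inactive in the upper copy. Part (iii) follows from (i), because $\mathbf 1_W$ is maximal and the clocks are stationary.
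\end{proof}

Deactivation, removal and return ticks are called \emph{slow}.

\begin{definition}[\textbf{Race dynamics}]
On a finite graph, the \emph{race dynamics} has no activation clocks. Instead, a race is held at time $0$ and after each slow tick. The nodes are ordered by fresh independent exponential variables, of rate $p_U$ on $U$ and $p_V$ on $V$, and in this order each node activates if it is free.
\end{definition}

Parts (i) and (ii) of Lemma~\ref{mono} hold for these dynamics too, with common races.

\begin{lemma}[\textbf{Large activation rates}]\label{limit}
Fix a finite graph, a time $T$ and the parameters $\theta,\lambda,\lambda^+$. The network and the race dynamics with the same initial state can be coupled so that they agree at time $T$ with probability tending to $1$ as $\nu_U,\nu_V\to\infty$.
\end{lemma}

\begin{proof}
The slow ticks cut $[0,T]$ into finitely many intervals. Inside an interval no node deactivates and no edge changes, so only the first tick of each activation clock matters. These first ticks come in the order of a race, and with probability tending to $1$ they all fall inside the interval.
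\end{proof}

After a race no node is free, and a slow tick deactivates at most one node. This has three consequences.

\begin{itemize}
\item[(F1)] \emph{Swaps.} A \emph{contender} of an active node $z$ is a node blocked by $z$ and by no other node. If $z\in W$ has $k$ contenders, then at rate $k(1-p_W)/(k(1-p_W)+p_W)$ it is replaced by all of them. Its other deactivation ticks change nothing. For $\theta=0$ the rate is $k/(k+1)$.

\item[(F2)] \emph{Finite speed.} Each update has bounded range. Suppose that two copies have the same graph, clocks, races and initial state within distance $r\ge C(t+1)$ of a node. Then they agree at that node up to time $t$, except with probability $e^{-r/C}$. Indeed, a disagreement must travel along a chain of $n\ge r/C$ successive ticks, and the expected number of such chains is at most $(Ct)^n/n!$.

\item[(F3)] \emph{Triples.} A \emph{triple} is a node with at least three absent edges. On $N$ nodes, a triple occurs during $[0,T]$ with probability at most $C\lambda^3N(T+1)$, where $C$ depends on $\lambda^+$. In the absence of triples, a node with four active grid neighbors is inactive and is still inactive after the next update.
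\end{itemize}

\section{Main results}

We first treat the dynamic grid (Theorems~\ref{main} and~\ref{coex}) and then the same graph with its edges frozen (Theorem~\ref{frozen}).

\subsection{Model with edge dynamics}

\begin{theorem}[\textbf{Stability of each side}]\label{main}
For every $\lambda^+>0$ there is $c_*>0$ with the following property. Fix $a\in(0,\frac12)$ and $\varepsilon\in(0,\frac12)$. For all sufficiently small $\lambda>0$ there is $\nu_0<\infty$ such that, if $\nu_U,\nu_V\ge\nu_0$ and
\[
\text{either}\quad W=U\ \text{ and }\ \theta\ge\lambda^{1-a},\qquad\text{or}\quad W=V\ \text{ and }\ \theta\le c_*\sqrt\lambda,
\]
then the following hold.
\begin{itemize}
\item[\rm(I)] On $\Z^2$, for all $t\ge0$,
\[
\PP_{\mathbf 1_W}(X_w(t)=1)\ge1-\varepsilon\quad(w\in W),\qquad
\PP_{\mathbf 1_W}(X_w(t)=1)\le\varepsilon\quad(w\notin W).
\]
\item[\rm(II)] There is $c>0$, independent of $L$, such that for all large even $L$,
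\[
\PP_{\mathbf 1_W}\big(\mathcal T_W\le e^{cL}\big)\le e^{-cL}.
\]
\end{itemize}
\end{theorem}

For small $\lambda$ the two ranges of $\theta$ overlap.

\begin{theorem}[\textbf{Coexistence on an open set of parameters}]\label{coex}
With $\lambda$ and $\nu_U,\nu_V\ge\nu_0$ as in Theorem~\ref{main}, suppose that
\begin{equation}\label{window}
\lambda^{1-a}\le\theta\le c_*\sqrt\lambda .
\end{equation}
Then the network on $\Z^2$ has two distinct stationary laws $\mu_U$ and $\mu_V$. Under $\mu_W$, each node of $W$ is active with probability at least $1-\varepsilon$, and each other node with probability at most $\varepsilon$. On the torus, both $\mathcal T_U$ and $\mathcal T_V$ satisfy {\rm(II)}.
\end{theorem}

Since $\lambda^+$ is arbitrary, both edge rates can be taken as small as we wish.

\subsection{Model with frozen edges}

In the \emph{frozen network}, each edge is independently absent with probability $q$ and never changes. At any single time its graph has the same law as the dynamic grid.

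\begin{theorem}[\textbf{No such window without dynamics}]\label{frozen}
Fix $q\in[0,\frac12)$. For Lebesgue-almost every $(\nu_U,\nu_V)$, the frozen network on $\Z^2$ almost surely has a unique stationary law. Moreover, there are a side $W$ and a time $t<\infty$ such that $\PP_{\mathbf 1_W}(\mathcal T_W\le t)\to1$ as $L\to\infty$.
\end{theorem}

Thus, for almost all activation rates covered by Theorem~\ref{coex}, letting the edges move turns a bounded transition time into one that is at least exponential. Theorem~\ref{frozen} is included for this comparison. Its proof is the classical free-energy argument, as in van den Berg and Steif \cite{vdBS}.

\subsection{Discussion and related work}

\noindent\textbf{Intuition.} Along an interface parallel to a coordinate axis, contenders have positive density. The imbalance pushes such an interface in favor of $U$ at a speed of order $\theta$, and outages change this speed by roughly $\lambda$. A flat diagonal interface has no contenders, so it moves only when an outage starts a new row. Outages do this for both sides, but collisions leave a surplus for $V$, which yields a speed of order $\lambda$. The imbalance acts only at the ends of incomplete rows, whose density is of order $\sqrt\lambda$. Hence $V$ gains along the diagonals when $\theta\sqrt\lambda\ll\lambda$. In the window \eqref{window}, a droplet of $V$ is squeezed between two horizontal fronts, and a droplet of $U$ between two diagonal fronts.

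\medskip
\noindent\textbf{Assumptions.} The parameters are chosen in the order $\lambda^+$, then $\lambda$, then the activation rates, and we give no explicit value for $\nu_0$. The activation rates are fixed, as in \cite[Section 3.2]{S}, but they are nearly equal in the window \eqref{window}. Our regime therefore differs from the one studied there. The bias of the collision rule is used in Lemma~\ref{outage}.

\medskip
\noindent\textbf{Related work.} That a non-reversible system can have two phases on an open set of parameters is due to Toom \cite{T}. Bennett and Grinstein \cite{BG} explained this through orientation-dependent interface speeds, and continuous-time criteria were developed in \cite{BrG,G}. The same mechanism has been observed numerically in the quadratic contact process, which has the symmetries of the square lattice \cite{LGE}. Our Peierls argument is a version of the Toom cycles of Swart, Szab\'o and Toninelli \cite{SST}, and bounds for finite systems go back to \cite{BS}. In Section~\ref{s41} we use G\"artner's exponential transform \cite{Ga}. The new work lies in Section~\ref{s4}. The network has no preferred direction and no deterministic eroding rule. Its front speeds are small effects of rare outages and a small imbalance, and they must be extracted from nearly symmetric random motion.

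\section{The edge dynamics}\label{s4}

The goal of this section is to show that $U$ advances along horizontal fronts (Proposition~\ref{Ufront}) and that $V$ advances along diagonal fronts (Proposition~\ref{Vfront}). We work with the race dynamics and write $\Lambda=\log(1/\lambda)$. The constants $C,c>0$ depend only on $\lambda^+$ and $a$. Both $o(\cdot)$ and ``with high probability'' (w.h.p.) refer to $\lambda\to0$. The discrete Laplacian in one variable is denoted by $\Delta$.

For $W=U$ we use the usual coordinates $(x,y)$. For $W=V$ we rotate by $45^\circ$, rescale and translate, so that $V=\Z^2$ and $U=(\Z+\frac12)^2$, with neighbors differing by $(\pm\frac12,\pm\frac12)$.

\begin{definition}[\textbf{Advancing side}]
Given an integer $B$ and a time $T$, put $\ell=6\lceil T\Lambda\rceil$. The \emph{cylinder} of $W$ is formed by all edges at the nodes of $W$ with $|y|\le4B$, where $x$ is taken modulo $\ell$. Start the race dynamics from $\mathbf X[\{(x,y)\in W:|y|\le B\}]$. We say that $W$ \emph{advances} if all nodes of $W$ with $|y|\le3B$ are active at time $T$.
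\end{definition}

\subsection{Horizontal fronts}\label{s41}

\begin{proposition}[\textbf{$U$ advances}]\label{Ufront}
Let $\theta=\lambda^{1-a}$, $B=\lceil\theta^{-1/3-a}\rceil$ and $T=5B/\theta$. Then $U$ advances w.h.p.
\end{proposition}

\begin{proof}
Put $R=\lceil\lambda^{-a/2}\rceil$. Since $0<a<\frac12$, each of
\begin{equation}\label{small}
\theta B,\quad T^{1/4}/B,\quad \lambda RT/B,\quad \lambda R\sqrt T,\quad \lambda RB,\quad \lambda R^3,\quad \lambda^3\ell BT
\end{equation}
is bounded by a positive power of $\lambda$. The last one is of order $\lambda^{3a^2}\Lambda$, so w.h.p.\ there is no triple up to time $T$.

\medskip\noindent\emph{Step 1: a barrier.}
A height function is a map $h:\Z/\ell\Z\to\Z$ with $h(x)\equiv x\pmod 2$ and $|h(x+1)-h(x)|=1$. We construct two of them, $h$ and $h'$, such that
\[
S=\{(x,y)\in U:-h'(x)\le y\le h(x)\}
\]
is always active. Initially they take values in $\{B-1,B\}$. We describe and estimate $h$ only, as $h'$ is its mirror image. The construction stops at the first time $\zeta$ at which there is a triple, or one of the two functions violates
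\begin{equation}\label{stop}
B/2\le h(x)\le15B/4,\qquad |h(x+R)-h(x)|<R\qquad\text{for all }x.
\end{equation}

The function $h$ makes two kinds of \emph{flips}.
\begin{itemize}
\item At a local maximum, $h(x)$ decreases by $2$ when $(x,h(x))$ has a deactivation tick and $(x,h(x)+1)$ precedes it in the race. This has rate $p_V$.
\item At a local minimum, $h(x)$ increases by $2$ when $(x,h(x)+3)$ has a deactivation tick and $(x,h(x)+2)$ precedes it in the race. This has rate $p_U$.
\end{itemize}
These rules keep $S$ active if no edge within distance $3$ of the tick is absent just before or after it. Indeed, on the upper front the only nodes of $V$ with exactly one neighbor in $S$ are the nodes $(x,h(x)+1)$ at local maxima. At a local minimum, all neighbors of $(x,h(x)+2)$ other than $(x,h(x)+3)$ are blocked by $S$.

After any other tick, and the flip it may cause, at most one node of $S$ is inactive. This is either the node just added or the node just deactivated. In the second case it has an active neighbor, which by (F3) did not have all four of its neighbors in $S$. In both cases the node is the top node $(x,h(x))$ of a column, or the corresponding bottom node. We then make a \emph{repair} at $x$, replacing $h(x')$ by $\min\{h(x'),h(x)-2+|x'-x|\}$ for all $x'$. By \eqref{stop}, a repair lowers $h$ by at most $2$, and only within distance $R$ of $x$.

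\medskip\noindent\emph{Step 2: repairs are rare.}
We claim that w.h.p., for all $n,u\ge1$, every rectangle of $n$ columns and duration $u$ before time $\zeta\wedge T$ contains at most
\begin{equation}\label{count}
\Lambda^C(1+\lambda nu)
\end{equation}
repairs. Poisson tail bounds and a union bound show that w.h.p.\ all of the following hold on $[0,T]$. Every outage lasts at most $\Lambda^2$. In any interval of length $\Lambda^2$, each clock ticks at most $\Lambda^3$ times and each column flips at most $\Lambda^3$ times. At most $\Lambda$ outages in any $4R$ consecutive columns meet such an interval, because $\lambda RB$ is polynomially small.

Consequently, an outage causes at most $C\Lambda^3$ repairs, and each $h(x)$ moves by at most $C\Lambda^4$ during an outage. An outage that causes a repair of $h$ was therefore within vertical distance $\Lambda^5$ of $h$ when it started, or at time $0$ if it started earlier. Outages with this property start at rate at most $C\lambda\Lambda^5$ per column, so they are dominated by a Poisson process of that intensity. Those in progress at time $0$ are independent, with mean number at most $C\lambda\Lambda^5$ per column. A union bound over rectangles with integer corners gives \eqref{count}.

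\medskip\noindent\emph{Step 3: a heat equation.}
Define $\beta$ by $e^{2\beta}=p_U/p_V$, and put $D=\sqrt{p_Up_V}$ and $\gamma=1-2D$. Then $\beta\sim\theta$ and $\gamma\sim\theta^2/2$. Let
\[
G_t(x)=\beta^{-1}\big(1-e^{-\beta(h_t(x)-B)}\big).
\]
Because $\theta B\to0$, this function of $h_t(x)-B$ has derivative $1+o(1)$ in the range \eqref{stop}. Checking a local maximum, a local minimum and a slope, one finds that the flips give $G$ the drift $D\Delta G-\gamma G+\gamma/\beta$. Let $P_t$ be the kernel of $e^{tD\Delta}$ and put $k_t=e^{-\gamma t}P_t$. For $t<\zeta$,
\begin{equation}\label{mild}
G_t=k_t*G_0+\frac{1-e^{-\gamma t}}\beta+N_t-E_t .
\end{equation}
Here $N_t=\int_0^tk_{t-s}*dM_s$, where $M_s(x)$ is the martingale of the flips of column $x$, stopped at $\zeta$. The term $E_t$ is the sum of $k_{t-s}*r_s$ over the repairs at times $s\le t$, where $r_s\in[0,3]$ is the decrease of $G$. The first term in \eqref{mild} is bounded by $2$. The second is $(1+o(1))\theta t/2$ for $t\le T$.

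The martingales $M(x)$ have bounded jumps, bounded jump rates and no common jumps. Since $\ell\ge T$, the standard bounds
\[
\int_0^T\sum_yP_s(y)^2\,ds\le C\sqrt T,\qquad \int_0^\infty\sum_y\big(P_s(y+R)-P_s(y)\big)^2\,ds\le CR
\]
hold. By Freedman's inequality \cite{F}, a martingale with jumps at most $C$ and predictable quadratic variation at most $v$ deviates by $z$ with probability at most $2\exp(-z^2/(2v+2Cz))$. Thus w.h.p.
\[
|N_t(x)|\le\Lambda T^{1/4}=o(B),\qquad |N_t(x+R)-N_t(x)|\le\Lambda\sqrt R=o(R)
\]
for all $x$ and all $t$ in a grid of $[0,T]$ with mesh of order $\lambda^{20}$, containing $0$ and $T$.

To bound $E_t$, group the repairs by their age $t-s\in[u-1,2u-1)$, with $u=1,2,4,\dots$. For such ages the kernel is at most $C/\sqrt u$, its gradient is at most $C/u$, and its mass beyond distance $\Lambda^2\sqrt u$ is at most $Ce^{-c\Lambda^2}$. A repair therefore contributes at most $C\min\{1,R/\sqrt u\}$ to $E_t(x)$, and at most $C\min\{1,R^2/u\}$ to $|E_t(x+R)-E_t(x)|$. Repairs farther than $2R+\Lambda^2\sqrt u$ from $x$ contribute $o(1)$ in total. By \eqref{count} and \eqref{small},
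\begin{align*}
E_t(x)&\le\Lambda^C(1+\lambda RT)=o(B),\\
|E_t(x+R)-E_t(x)|&\le\Lambda^C\big(1+\lambda R^3+\lambda R^2\sqrt T\big)=o(R).
\end{align*}
Hence, w.h.p., at all grid times $t<\zeta$ and for all $x$,
\[
h_t(x)=B+\theta t/2+o(B),\qquad h_t(x+R)-h_t(x)=o(R).
\]
Also, w.h.p.\ no grid interval contains two slow ticks. Since a tick changes each $h(x)$ by at most $2$, the conditions \eqref{stop} cannot fail by time $T$. So $\zeta>T$ and $h_T=7B/2+o(B)$, and the same holds for $h'$.
\end{proof}

\subsection{Diagonal fronts: swaps vs.\ outages}

In this subsection we use the rotated coordinates, written $(i,j)$, and put
\[
B=\lceil\Lambda^2\rceil,\qquad M=4B,\qquad T=\Lambda^3/\lambda,\qquad \tau=\Lambda^3,\qquad R=\lceil\Lambda^6\rceil .
\]
For $1\le j\le M$, \emph{layer} $j$ is the cycle through the nodes $(i,j)\in V$ and $(i+\frac12,j+\frac12)\in U$. We index these nodes by $2i$ and $2i+1$. The layers and the edges between them form the upper \emph{half-cylinder}, on which we now run the race dynamics.

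\medskip\noindent\textbf{The barrier.}
For $h:\Z/\ell\Z\to\{0,\dots,M\}$, let $S(h)=\{(i,j):1\le j\le h_i\}$. We define a Markov chain $(h,\mathbf Y)$. At a slow tick, apply the tick and the race to $\mathbf X[S(h)]$, and let the new $h$ be the largest function for which $S(h)$ is active. As the only exception, ignore deactivation ticks at nodes $(i,j)\in V$ with $j<\min\{h_{i-1},h_i,h_{i+1}\}$. The chain starts from $h\equiv B$, updated in the same way by the race at time $0$.

In the absence of triples, $S(h)$ is always active in the race dynamics on the half-cylinder. This follows from Lemma~\ref{mono}, and from (F3) for the ignored ticks.

No node $(i,h_i+1)$ is free in $\mathbf X[S(h)]$, since it would then have been active after the last race. We call such states \emph{saturated}. It follows that a tick changes $h$ only in a bounded number of nearby columns, and that the change depends only on nearby columns. Each column has total tick rate at most $CM$. As in (F2), in time $2\tau$ information travels fewer than $R$ columns, except with probability $e^{-cR}$. We call \emph{negligible} any quantity bounded by $\lambda^{-C}e^{-\Lambda^2/2}$.

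\begin{lemma}[\textbf{Depth of the damage}]\label{depth}
The minimum of $h$ decreases only at deactivation ticks, and by at most one per tick. If $s\le t\le s+2\tau$, then, except with negligible probability,
\[
h_i(t)\ge\min_{|i'-i|\le R}h_{i'}(s)-N\qquad\text{and}\qquad N\le\Lambda,
\]
where $N$ counts the outages within $R$ columns of $i$ that meet $[s,t]$.
\end{lemma}

\begin{proof}
A height $h_i$ decreases only at a tick of some $(i,j)$ that is not ignored. It then becomes $j-1\ge\min h-1$. If $j=\min h$, then every neighbor of $(i,j)$ is adjacent to one of the active nodes $(i\pm1,j)$. So the minimum can drop from $j$ to $j-1$ only during an outage whose endpoint in $V$ lies in row $j$. Each new lowest level thus needs a different outage. For the local statement, raise the heights outside the window to $M$, suppress the outages there, and use the finite speed of information. Finally, $N$ is dominated by a sum of independent Bernoulli and Poisson variables with total mean at most $\lambda\Lambda^C$, so $\PP(N>\Lambda)\le(\lambda\Lambda^C)^\Lambda$.
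\end{proof}

\noindent\textbf{A Lyapunov function.}
In layer $j$, let $\sigma^j_x=1$ if node $x$ is an inactive node of $V$ or an active node of $U$, and $\sigma^j_x=0$ otherwise. When all edges are present, this reads
\begin{equation}\label{sigma}
\sigma^j_{2i}=\mathbf 1\{h_i<j\},\qquad \sigma^j_{2i+1}=\mathbf 1\{h_i<j,\ h_{i+1}<j\}.
\end{equation}
Let $\eta\in(0,\frac1{100}]$ be a constant, and let $\kappa\asymp\sqrt\lambda$ with $1/\kappa$ an integer. Both are chosen below. Put $\omega=1-4\eta$ and $J(x)=\eta\kappa(1-\kappa|x|)_+$, so that $\sum_xJ(x)=\eta$. With $\sigma^j$ given by \eqref{sigma}, define
\[
f(\sigma)=\sum_x\sigma_x-\sum_{x,y}J(x-y)\sigma_x\sigma_y,\qquad F(h)=\sum_{j=1}^M\omega^jf(\sigma^j).
\]
The gradient $g=1-2J*\sigma$ of $f$ satisfies
\begin{equation}\label{g}
1-2\eta\le g_x\le1,\qquad |g_{x+1}-g_x|\le4\eta\kappa,\qquad |\Delta g_x|\le8\eta\kappa^2 .
\end{equation}
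Switching $\sigma$ on a nonempty set $A$ from $0$ to $1$ (upper sign), or from $1$ to $0$ (lower sign), changes $f$ by
\begin{equation}\label{df}
\pm\sum_{x\in A}g_x-\sum_{x,y\in A}J(x-y)\le\pm\sum_{x\in A}g_x-\eta\kappa .
\end{equation}

A \emph{step} is a pair $(i,i+1)$ with $h_i\ne h_{i+1}$. Its lowest layer is $j^-=\min\{h_i,h_{i+1}\}+1$ and its highest layer is $j^+=\max\{h_i,h_{i+1}\}$. Put
\[
K(h)=\sum_{\text{steps}}\omega^{j^-},\qquad \Phi(h)=\sum_i\omega^{h_i}.
\]
Then $K\le2\Phi$ and
\begin{equation}\label{FPhi}
0\le F\le\sum_j\omega^j\sum_x\sigma^j_x\le\Phi/(2\eta).
\end{equation}
Note also that $\omega^M\ge e^{-\Lambda^2/4}$, so negligible quantities are $o(\omega^M)$.

Let $\mathcal L^0$ be the generator of the chain with the removal clocks switched off.

\begin{lemma}[\textbf{Effect of the swaps}]\label{swaps}
There is an absolute constant $c_1>0$ such that, if $\kappa\le c_1\eta$ and $|\theta|\le c_1\eta\kappa$, then in every saturated state with all edges present,
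\[
\mathcal L^0F\le8\kappa^2\Phi-\tfrac14\eta\kappa K .
\]
\end{lemma}

\begin{proof}
Saturation means that no column is lower than both of its neighbors. So every node $(i,j)$ with $j\ge h_i+2$ has at least two active neighbors, no node is free, and the contenders come in pairs, one pair for each step. Consider a step with $h_i>h_{i+1}$; the other case is its mirror image. In layer $j^+$, node $2i+1$ is a contender of node $2i$. In layer $j^-$, node $2i+2$ is a contender of node $2i+3$.

For $\theta=0$ each of these swaps has rate $\frac12$, unless two of them share the active node. In that case they merge into one swap of rate $\frac23$ that switches three consecutive nodes of a layer. This alters the linear part of \eqref{df} by only $O(\kappa^2)$, because
\[
\tfrac23(g_{x-1}+g_x+g_{x+1})=\tfrac12(g_{x-1}+g_x)+\tfrac12(g_x+g_{x+1})+\tfrac16\Delta g_x .
\]
The imbalance changes each rate by $O(\theta)$. Hence the step contributes to $\mathcal L^0F$ at most
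\[
H+\omega^{j^-}\big(C|\theta|+C\kappa^2-\eta\kappa/3\big),
\]
where $C$ is absolute and
\[
H=\tfrac12\omega^{j^+}\big(g^{j^+}_{2i}+g^{j^+}_{2i+1}\big)-\tfrac12\omega^{j^-}\big(g^{j^-}_{2i+2}+g^{j^-}_{2i+3}\big).
\]

For each $j\in[j^-,j^+]$ the step gives a wall of $\sigma^j$, with $\sigma^j_{2i+1}=0$ and $\sigma^j_{2i+2}=1$. All walls arise from steps in this way. Put $d^j=g^j_{2i+1}-g^j_{2i+2}$. We claim that
\[
H\le2\sum_{j=j^-}^{j^+}\omega^jd^j+C\kappa^2\omega^{j^-}.
\]
If $j^+=j^-$, this follows from the bound on $\Delta g$. If $j^+>j^-$, then \eqref{g} gives $H\le\omega^{j^-}(\omega-1+2\eta)=-2\eta\omega^{j^-}$, while $2\sum_j\omega^jd^j\ge-2\kappa\omega^{j^-}$.

By summation by parts, the sum of $d^j$ over all walls of layer $j$ equals $\sum_x\sigma^j_x\Delta g^j_x$, which is at most $8\eta\kappa^2\sum_x\sigma^j_x$. Now sum over the steps and use \eqref{FPhi}.
\end{proof}

Given a state of the chain, let $Z$ be the height function obtained by running for time $\tau$ without removals. Let $Z^e$ be obtained with the same clocks after first applying one removal tick at the edge $e$. Let $\mathcal E_i$ be the set of edges whose endpoint in $V$ lies in column $i$.

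\begin{lemma}[\textbf{Effect of one outage}]\label{outage}
There are $p_0>0$ and $\eta\in(0,\frac1{100}]$, depending only on $\lambda^+$, such that the following holds for small $\lambda$ and $|\theta|\le\sqrt\lambda$. If, within $2R$ columns of $i$, all edges are present and $h\equiv k$, then
\[
\sum_{e\in\mathcal E_i}\EE\big[F(Z^e)-F(Z)\big]\le-p_0\,\omega^k+C\omega^M .
\]
\end{lemma}

\begin{proof}
Except with negligible probability, $Z^e$ and $Z$ differ only within $R$ columns of $i$. There they may be computed as if $h\equiv k$ everywhere, with all other edges present.

In this flat state, every inactive node has two active neighbors in its own layer. Outside the layers $k$ and $k+1$, it has four active neighbors. So nothing moves unless $e$ lies inside layer $k$ or layer $k+1$. In that case the other layers stay unchanged, and their nodes adjacent to the layer of $e$ stay inactive. The layer of $e$ then follows the race dynamics on a cycle.

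Let $n_+(t)$ be the number of zeros of $\sigma^{k+1}$ when $e$ is in layer $k+1$, which starts from $\sigma\equiv1$. Let $n_-(t)$ be the number of ones of $\sigma^k$ when $e$ is in layer $k$, which starts from $\sigma\equiv0$. During the outage we read $\sigma$ from the states of the nodes. Let $\rho$ be the return time of $e$.

First take $\theta=0$. Reflecting the cycle in the midpoint of $e$ exchanges $U$ with $V$, and $\sigma$ with $1-\sigma$. Before time $\rho$ it maps one of the two evolutions onto the other. So we may couple them with $n_+(\rho-)=n_-(\rho-)$, and with a collision at time $\rho$ either in both or in neither. The collision has probability at least some $p_0=p_0(\lambda^+)>0$, because it occurs if $e$ returns after exactly one swap.

A collision deactivates a node of $U$ and may then activate a node of $V$. It thus switches at least one entry of $\sigma$ from $1$ to $0$, and none from $0$ to $1$. This increases $n_+$ and decreases $n_-$, so
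\[
\EE n_+(\rho)\ge\EE n_-(\rho)+2p_0 .
\]
Moreover $\EE n_\pm(\rho)\le C_0=C_0(\lambda^+)$, since the disturbed interval grows at bounded rate.

After time $\rho$, each wall consists of one contender in $U$ and one in $V$, and there are no other contenders. An active node with $m$ contenders switches $m+1$ entries at rate $m/(m+1)$. The two drifts cancel, and $n_\pm$ are martingales. Since $\PP(\rho>\tau)$ is negligible, $\EE n_\pm(\tau)=\EE n_\pm(\rho)+o(1)$. Passing from $\theta=0$ to $|\theta|\le\sqrt\lambda$ changes $\EE n_\pm(\tau)$ by $o(1)$. Indeed, only $\Lambda^C$ races and nodes are involved, and each race changes its outcome with probability $O(\theta)$.

Each layer contains two edges of $\mathcal E_i$, and $\omega(1-2\eta)\ge1-6\eta$. By \eqref{g} and \eqref{df}, up to a negligible error the sum in the lemma is at most
\[
2\omega^k\big(\mathbf 1\{k\ge1\}\,\EE n_-(\tau)-(1-6\eta)\mathbf 1\{k<M\}\,\EE n_+(\tau)\big).
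\]
Choose $\eta$ with $6\eta C_0\le p_0$. This expression is then at most $-p_0\omega^k$ if $k<M$, and at most $C\omega^M$ if $k=M$.
\end{proof}

We now fix $\eta$ as in Lemma~\ref{outage}, assume $c_1\le1$, and set
\begin{equation}\label{kappa}
1/\kappa=\Big\lceil\sqrt{6/(\eta p_0\lambda)}\,\Big\rceil,\qquad c_*=\tfrac12c_1\eta\sqrt{\eta p_0/6}.
\end{equation}
Both lemmas apply to $\theta=c_*\sqrt\lambda$ when $\lambda$ is small.

\begin{proposition}[\textbf{$V$ advances}]\label{Vfront}
Let $\theta=c_*\sqrt\lambda$, $B=\lceil\Lambda^2\rceil$ and $T=\Lambda^3/\lambda$. Then $V$ advances w.h.p.
\end{proposition}

\begin{proof}
\emph{Step 1: looking ahead.}
Let $Z_s$ and $Z^e_s$ be the height functions $Z$ and $Z^e$ obtained from the state at time $s$, using the clocks in $(s,s+\tau]$. Put
\[
\psi(s)=\EE F(Z_s),\quad \chi(s)=\EE K(Z_s),\quad \varphi(s)=\EE\Phi(Z_s),\quad \hat\varphi(s)=\EE\Phi(h(s)).
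\]
Since $\psi(s)=\EE[(e^{\tau\mathcal L^0}F)(h(s),\mathbf Y(s))]$, the forward equation gives
\begin{equation}\label{forward}
\psi'(s)=\EE\big[\mathcal L^0F(Z_s)\big]+\lambda\sum_i\sum_{e\in\mathcal E_i}\EE\big[F(Z^e_s)-F(Z_s)\big].
\end{equation}
After time $\tau$ without removals, all edges are present except with negligible probability. So Lemma~\ref{swaps} bounds the first term.

For the second term, let $s\ge\tau$. Let $\mathcal A_i$ be the event that no removal clock within $3R$ columns of $i$ ticks in $(s-\tau,s]$. It is independent of $h(s-\tau)$ and $Z_{s-\tau}$, and $\PP(\mathcal A_i^c)\le\lambda\Lambda^C$. We discard negligible events in what follows.

On $\mathcal A_i$, within $2R$ columns of $i$, we have $h(s)=Z_{s-\tau}$ and all edges are present at time $s$. If $Z_{s-\tau}$ is flat in this window, then Lemma~\ref{outage} applies. Otherwise let $m$ be its minimum in the window. The functions $Z^e_s$ and $Z_s$ differ only within $R$ columns of $i$, where both are at least $m-1$ by Lemma~\ref{depth}. So $\mathcal E_i$ contributes at most $\Lambda^C\omega^m$. The window also contains a step with $j^-=m+1$. In both cases, the conditional contribution of $\mathcal E_i$ given the past at time $s$ is at most
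\[
-p_0\,\omega^{Z_{s-\tau}(i)}+\Lambda^CK_i(Z_{s-\tau})+C\omega^M,
\]
where $K_i$ is the part of $K$ coming from the steps in the window.

On $\mathcal A_i^c$ we apply Lemma~\ref{depth} from time $s-\tau$, counting $e$ as one more outage. Since $\omega^{-\Lambda-1}\le\lambda^{-1/10}$, the contribution is at most
\[
\Lambda^C\lambda^{-1/10}\sum_{|i'-i|\le3R}\omega^{h_{i'}(s-\tau)}.
\]
Inserting these bounds in \eqref{forward}, we get, for $s\ge\tau$,
\begin{equation}\label{ineq1}
\begin{aligned}
\psi'(s)\le{}&8\kappa^2\varphi(s)-\tfrac14\eta\kappa\chi(s)-\tfrac12p_0\lambda\varphi(s-\tau)\\
&+\lambda^{3/4}\chi(s-\tau)+\lambda^{3/2}\hat\varphi(s-\tau)+C\ell\omega^M .
\end{aligned}
\end{equation}
The same splitting, applied to $\omega^{h_i(s)}$, gives
\begin{equation}\label{ineq2}
\hat\varphi(s)\le\varphi(s-\tau)+\lambda^{1/2}\hat\varphi(s-\tau)+C\omega^M .
\end{equation}
For $s\le\tau$, all four functions are at most $\lambda^{-C}\omega^B$, by Lemma~\ref{depth}.

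\medskip\noindent\emph{Step 2: integration.}
Fix $t\ge0$. Let $u(s)=e^{-\kappa^2|s-t|}$, and write $\langle\varphi\rangle=\int_0^\infty u(s)\varphi(s)\,ds$. Note that $u(s+\tau)/u(s)=1+o(1)$ uniformly. Let $\mathrm{Err}$ stand for any quantity bounded by $\lambda^{-C}(e^{-\kappa^2t}\omega^B+\omega^M)$. From \eqref{ineq2} we get $\langle\hat\varphi\rangle\le2\langle\varphi\rangle+\mathrm{Err}$.

Multiply \eqref{ineq1} by $u$ and integrate over $[\tau,\infty)$. By integration by parts and \eqref{FPhi}, the left side is at least $-\kappa^2\langle\varphi\rangle/(2\eta)-\mathrm{Err}$. The two terms with $\chi$ add up to at most $\mathrm{Err}$, because $\lambda^{3/4}=o(\kappa)$. Therefore
\[
\Big(\tfrac13p_0\lambda-\big(8+\tfrac1{2\eta}\big)\kappa^2-4\lambda^{3/2}\Big)\langle\varphi\rangle\le\mathrm{Err}.
\]
By \eqref{kappa}, $(8+\frac1{2\eta})\kappa^2\le\kappa^2/\eta\le p_0\lambda/6$. We conclude that
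\begin{equation}\label{decay}
\langle\hat\varphi\rangle\le\lambda^{-C}\big(e^{-\kappa^2t}\omega^B+\omega^M\big).
\end{equation}

\noindent\emph{Step 3: conclusion.}
W.h.p.\ no two deactivation ticks in $[0,T]$ are closer than $\lambda^{20}$. By Lemma~\ref{depth}, on this event $\min h(t')\le m$ forces $\Phi(h(s))\ge\omega^{m+1}$ for all $s\in[t'-\lambda^{20},t']$. Apply Markov's inequality to \eqref{decay}. Taking $m=0$ and summing over the integers $t\le T$ shows that $\min h$ reaches $0$ by time $T$ with probability at most $o(1)+\lambda^{-C}\omega^B=o(1)$. Taking $m=3B$ and $t=T$, and using $e^{-\kappa^2T}\le\omega^M$, shows that $\min h(T)\le3B$ with probability at most $o(1)+\lambda^{-C}\omega^{M-3B}=o(1)$.

The same holds for the lower half-cylinder. W.h.p.\ there is no triple, since $\lambda^3\ell BT\le\lambda\Lambda^C$. On these events, induction over the ticks and (F3) show that in the full cylinder the rows $j=-1,0,1$ stay active and the rows $j=\pm\frac12$ stay inactive. The dynamics on the cylinder then coincide with those on its two halves, and $V$ advances.
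\end{proof}

\section{Proofs of the main results}

\subsection{Proofs for the model with edge dynamics}

By Lemma~\ref{mono}(i), it suffices to prove Theorem~\ref{main} for $\theta=\lambda^{1-a}$ when $W=U$, and for $\theta=c_*\sqrt\lambda$ when $W=V$. We reach these values by lowering or raising $\nu_U$, respectively, and afterwards $\nu_U\ge\nu_V\ge\nu_0$. Take the coordinates and the values of $B,T,\ell$ from the relevant proposition, and put $b=\ell/3$.

\emph{Block} $(m,n)$ is the set of nodes of $W$ with $mb\le x<(m+1)b$ and $|y-2nB|\le B$. A \emph{site} $(m,n,t)\in\Z^3$ with $t\ge0$ is \emph{good} if this block is fully active at time $tT$, and \emph{bad} otherwise. Starting from $\mathbf 1_W$, all sites with $t=0$ are good.

\emph{Box} $(m,n)$ is formed by all edges at the nodes of $W$ with $(m-1)b\le x<(m+2)b$ and $|y-2nB|\le4B$. Let $S$ be the union of the blocks $(m-1,n)$, $(m,n)$ and $(m+1,n)$. Let $\mathcal G(m,n,t)$ be the event that both of the following occur:
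\begin{itemize}
\item every edge of the box has a tick during $[(t-1)T,tT]$;
\item the network on the box, started from $\mathbf X[S]$ at time $tT$, has the blocks $(m,n\pm1)$ fully active at time $(t+1)T$.
\end{itemize}
This event depends only on the clocks of the box during $[(t-1)T,(t+1)T]$. The box is the cylinder cut open, and the cut is at distance at least $T\Lambda$ from the two target blocks. By (F2), Propositions~\ref{Ufront} and~\ref{Vfront} and Lemma~\ref{limit}, we can make $\PP(\mathcal G^c)$ as small as we wish by taking first $\lambda$ small and then $\nu_0$ large.

Call $(m,n,t+1)$ \emph{faulty} if $\mathcal G(m,n-1,t)$ or $\mathcal G(m,n+1,t)$ fails. Sites in the same residue class modulo $10$ in each coordinate are faulty independently. Hence, for any $k$ distinct sites,
\begin{equation}\label{faulty}
\PP(\text{all of them are faulty})\le\delta^k,\qquad \delta=\big(2\PP(\mathcal G^c)\big)^{1/1000}.
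\end{equation}
By Lemma~\ref{mono}(ii), a bad site $z=(m,n,t+1)$ that is not faulty has two bad \emph{parents}
\[
z^\uparrow=(m',n+1,t),\qquad z^\downarrow=(m'',n-1,t),\qquad |m'-m|,\,|m''-m|\le1 .
\]
We fix one choice of parents for each such site.

\begin{lemma}[\textbf{Toom cycles}]\label{tour}
If $z$ is bad, then for some $k\ge1$ there is a closed walk from $z$ with $3(k-1)$ steps, each of $\ell^\infty$-length at most $2$, that has $k$ marked positions at distinct faulty sites. The walk visits only $z$ and its ancestors.
\end{lemma}

\begin{proof}
We use steps $w\to w^\uparrow$ and $w^\downarrow\to w$, which raise $n$ by $1$, and \emph{jumps} $w^\uparrow\to w^\downarrow$, which lower $n$ by $2$. We maintain a closed walk from $z$ with marks at distinct bad sites. It has exactly one jump between consecutive marks, and none before the first mark or after the last. Start with the walk of length zero, with $z$ marked.

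In each round, replace every marked site $w$ that is not faulty by $w\to w^\uparrow\to w^\downarrow\to w$, marking the two parents in place of $w$. Then, as long as two marks are at the same site, delete the part of the walk between them and merge them. Both operations preserve the rule about jumps. The marks that are not faulty move down one time level in each round, and level $0$ has no bad site. So the procedure ends with some number $k$ of marks, all faulty. There are $k-1$ jumps and, since the walk is closed, $2(k-1)$ other steps.
\end{proof}

We call such a marked walk a \emph{tour}. From a given site there are at most $C_*^k$ possible tours with $k$ marks, where $C_*=250^3$.

\begin{proof}[Proof of Theorem~\ref{main}]
(I) By Lemma~\ref{tour} and \eqref{faulty}, a site is bad with probability at most $\sum_{k\ge1}(C_*\delta)^k$. This is below $\varepsilon/2$ when $\delta$ is small. So each node of $W$ is active with probability at least $1-\varepsilon/2$ at all multiples of $T$, and by Lemma~\ref{mono}(iii) at all times. A node off $W$ can be active only if a given neighbor is inactive or the edge to that neighbor is absent. This has probability at most $\varepsilon/2+q\le\varepsilon$.

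\medskip
(II) View the torus as $\Z^2$ with periodic clocks. Lemma~\ref{tour} still holds. For large $L$ there is an integer $r\ge c_2L$, with $c_2>0$ independent of $L$ and $r\le L$, such that \eqref{faulty} holds for all sets of sites of spatial diameter at most $10r$. Let $I$ be a row of $r$ consecutive sites at level $t$. We claim that, if $\delta$ is smaller than an absolute constant, then
\begin{equation}\label{row}
\PP(\text{at least $r/20$ sites of $I$ are bad})\le C(t+r)^3e^{-r}.
\end{equation}

Choose a tour for each bad site of $I$. Suppose first that one of them has $k>r$ marks. Cut it into at most $2k/r$ pieces of at most $3r$ positions each. Some piece has at least $r/2$ marks. There are at most $C(t+r)^3$ possible starting points for this piece, so this case has probability at most $C(t+r)^3C_*^r\delta^{r/2}$.

Suppose next that every tour has at most $r$ marks. A tour with $k$ marks stays within distance $3k$ of its starting point. Select a bad site of $I$ with the largest $k$, discard all sites of $I$ within distance $6k$ of it, and repeat. The selected tours are disjoint, and one with $k$ marks accounts for at most $13k$ sites. They therefore have at least $r/260$ marks in total. Summing over their starting points and their sizes, this case has probability at most $2^r\sum_{k\ge r/260}(2C_*\delta)^k$. This proves \eqref{row}.

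Apply \eqref{row} to rows that tile a square of $rL\times rL$ blocks. If none of these rows has $r/20$ bad sites, then by periodicity at most a fraction $\frac1{10}+o(1)$ of $W$ is inactive on the torus, as $L\to\infty$. Thus more than $\frac18$ of $W$ is inactive at time $tT$ with probability at most $L^C(t+L)^3e^{-r}$. By Lemma~\ref{mono}(iii), the same bound holds at each earlier time.

Finally, consider a time grid of mesh $1/L$. For the inactive fraction to rise from $\frac18$ to $\frac14$ within one grid interval, there must be at least $L^2/16$ slow ticks in that interval. Their number is Poisson with mean $O(L)$, so this has probability at most $e^{-L}$. A union bound over the grid up to time $e^{cL}$ proves (II) for small $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{coex}]
Start from $\mathbf 1_W$ at time $-t$. By Lemma~\ref{mono}(i), the configuration at time $0$ is monotone in $t$, so it converges. By the Feller property, the joint law $\mu_W$ of this limit and $\mathbf Y(0)$ is stationary. Under \eqref{window}, Theorem~\ref{main} applies to both sides and gives all the claims.
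\end{proof}

\subsection{Proof for the model with frozen edges}

\begin{proof}[Proof of Theorem~\ref{frozen}]
Lemma~\ref{mono} holds for frozen edges. For $v\in V$, let $\varrho^+$ and $\varrho^-$ be the limits of $\PP(X_v(t)=1)$ starting from $\mathbf 1_V$ and from $\mathbf 1_U$, averaged over the edges. They do not depend on $v$.

Let $Q_n$ be a square of side $n$. Fix the configuration outside $Q_n$ to be $\mathbf 1_V$ or $\mathbf 1_U$. The dynamics inside are reversible for the hard-core measure with activities $\nu_U,\nu_V$ and this boundary condition. Denote the two partition functions by $\mathcal Z_n^+$ and $\mathcal Z_n^-$. The mean number of active nodes in $Q_n\cap V$ is $\partial\log\mathcal Z_n^\pm/\partial\log\nu_V$. By monotonicity,
\[
0\le|Q_n\cap V|\,(\varrho^+-\varrho^-)\le\frac{\partial}{\partial\log\nu_V}\,\EE\log\frac{\mathcal Z_n^+}{\mathcal Z_n^-}.
\]
The boundary condition constrains only $O(n)$ nodes, so $|\log(\mathcal Z_n^+/\mathcal Z_n^-)|=O(n)$, locally uniformly in the rates. Integrate over an interval of $\log\nu_V$ and let $n\to\infty$. This gives $\varrho^+=\varrho^-$ for almost every $\nu_V$. The same argument applies to $U$.

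For almost every pair of rates, the two extreme copies therefore agree at any given node with probability tending to $1$. Every other copy lies between them, so the stationary law is almost surely unique. Its averaged densities satisfy $\varrho_U+\varrho_V\le1+q<\frac32$, as one sees by considering a single edge. Hence there are a side $W$ and a time $t$ with $\PP_{\mathbf 1_W}(X_w(t)=1)<\frac34$ for $w\in W$. Information travels at finite speed, so the fraction of active nodes of $W$ on the torus at time $t$ converges in probability to this number as $L\to\infty$.
\end{proof}

\section{Conclusion}

On the square grid, rare edge outages combined with the collision rule of \cite{S} can make both dominant states stable at once. We proved this for every return rate, for large activation rates, and for all imbalances between $\lambda^{1-a}$ and $c_*\sqrt\lambda$. In this window the initial state decides which side starves, and a slightly larger activation rate does not free a starving side. A frozen network with the same distribution of edges has no such window. Snapshots of the interference graph are therefore not enough to predict the long-run fairness of a network, even when its edges change slowly.

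Several questions remain open. The heuristic in Section~3.3 suggests that the true endpoints of the window are of order $\lambda$ and $\sqrt\lambda$, but we have not proved uniqueness outside it. We have also not proved an upper bound matching Theorem~\ref{main}(II). Our argument does not cover queue-based activation rates. Nor does it cover collisions resolved by a fair coin, for which the surplus in Lemma~\ref{outage} vanishes.

\begin{thebibliography}{99}

\bibitem{ACHP} I. Ayuso Ventura, L. Chiarini, T. Helmuth, E. Powell, Imry--Ma phenomenon for the hard-core model on $\Z^2$, arXiv:2601.05798.

\bibitem{BG} C.H. Bennett, G. Grinstein, Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems, Phys. Rev. Lett. 55 (1985).

\bibitem{vdBS} J. van den Berg, J.E. Steif, Percolation and the hard-core lattice gas model, Stochastic Process. Appl. 49 (1994).

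\bibitem{BS} P. Berman, J. Simon, Investigations of fault-tolerant networks of computers, Proc. 20th ACM Symposium on Theory of Computing (1988).

\bibitem{BCGRT} A. Blanca, Y. Chen, D. Galvin, D. Randall, P. Tetali, Phase coexistence for the hard-core model on $\Z^2$, Combin. Probab. Comput. 28 (2019).

\bibitem{BdHNS} S.C. Borst, F. den Hollander, F.R. Nardi, M. Sfragara, Transition time asymptotics of queue-based activation protocols in random-access networks, Stochastic Process. Appl. 130 (2020).

\bibitem{BrG} M. Bramson, L. Gray, A useful renormalization argument, in: Random Walks, Brownian Motion, and Interacting Particle Systems, Birkh\"auser (1991).

\bibitem{D} R.L. Dobrushin, The problem of uniqueness of a Gibbsian random field and the problem of phase transitions, Funct. Anal. Appl. 2 (1968).

\bibitem{DDT} M. Durvy, O. Dousse, P. Thiran, Self-organization properties of CSMA/CA systems and their consequences on fairness, IEEE Trans. Inform. Theory 55 (2009).

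\bibitem{F} D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).

\bibitem{Ga} J. G\"artner, Convergence towards Burgers' equation and propagation of chaos for weakly asymmetric exclusion processes, Stochastic Process. Appl. 27 (1988).

\bibitem{G} L. Gray, Toom's stability theorem in continuous time, in: Perplexing Problems in Probability, Birkh\"auser (1999).

\bibitem{H} O. H\"aggstr\"om, Ergodicity of the hard-core model on $\Z^2$ with parity-dependent activities, Ark. Mat. 35 (1997).

\bibitem{dHNT} F. den Hollander, F.R. Nardi, S. Taati, Metastability of hard-core dynamics on bipartite graphs, Electron. J. Probab. 23 (2018).

\bibitem{L} T.M. Liggett, Interacting Particle Systems, Springer (1985).

\bibitem{LGE} D.-J. Liu, X. Guo, J.W. Evans, Quadratic contact process: phase separation with interface-orientation-dependent equistability, Phys. Rev. Lett. 98 (2007).

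\bibitem{NZB} F.R. Nardi, A. Zocca, S.C. Borst, Hitting time asymptotics for hard-core interactions on grids, J. Stat. Phys. 162 (2016).

\bibitem{S} M. Sfragara, Adding edge dynamics to bipartite random-access networks, arXiv:2102.04962.

\bibitem{SV} A. Stauffer, O. Vavtar, Mixing times of spin systems on dynamical percolation, arXiv:2607.02477.

\bibitem{SST} J.M. Swart, R. Szab\'o, C. Toninelli, Peierls bounds from Toom contours, arXiv:2202.10999.

\bibitem{T} A.L. Toom, Stable and attractive trajectories in multicomponent systems, in: Multicomponent Random Systems, Dekker (1980).

\end{thebibliography}

\end{document}
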